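\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{The Gaussian Quantum Schr\"odinger Bridge from Unitarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quantum Schr\"odinger Bridge Problem (QSBP) asks for a diffusion that joins two given distributions and whose density is that of a free quantum particle. Bordyuh, Clevert and Bertolini solved it for Gaussian marginals by integrating a coupled system of matrix differential equations. In this work, we give a short proof that does without this system. Unitarity of the free evolution yields the mean and covariance at every time, for an arbitrary initial phase, and the right phase can then be read off. The argument covers all dimensions, non-commuting covariances and the whole range of diffusion coefficients for which a solution exists. It also corrects the statement in two places. The last term of the covariance must carry $t^2$ rather than $t$, and the bridge is a stationary point of the action, which has no minimizer.
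\end{abstract}

\section{Introduction}

The \emph{Schr\"odinger Bridge Problem} selects, among the diffusions that carry a distribution $\pi_0$ to a distribution $\pi_1$, the one closest to Brownian motion in relative entropy~\cite{leonard}. In fluid variables, its action is kinetic energy plus Fisher information. Reversing the sign of the second term gives the action of Guerra and Morato~\cite{gm}, whose equation of motion is the Schr\"odinger equation $i\partial_t\psi=-\beta\Delta\psi$ (see~\cite{cp} for a comparison). Bordyuh, Clevert and Bertolini~\cite{bcb}, taking the name from~\cite{pavon02}, call the resulting two-point problem the \emph{Quantum Schr\"odinger Bridge Problem} (QSBP). Their main theorem solves it in closed form for Gaussian marginals, as~\cite{bunne} did for the classical bridge.

The proof in~\cite{bcb} inserts a Gaussian ansatz into the continuity and Hamilton--Jacobi equations and matches coefficients. It then integrates a complex matrix Riccati equation and a second matrix equation for the covariance, and solves a complex quadratic matrix equation for the boundary condition. We know of no other proof for general covariances. The closest related result is that of Antil, Kaltenbach and Shah~\cite{aks}, who determine the isotropic Gaussians that can be reached from an isotropic Gaussian with a quadratic phase. For the initial value problem, the standard tool is the wavepacket calculus of Heller~\cite{heller} and Hagedorn~\cite{hagedorn}, which also starts from an ansatz and evolves complex matrix parameters.

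In this work, we avoid evolving any parameters. A Gaussian is determined by two moments, and for a free particle these can be computed at time zero, because the position at time $t$ is the initial position plus $t$ times the momentum. The ingredients are classical. This relation is Heisenberg's equation of motion, known in dispersive PDE through the Galilean operator~\cite{gv}. The splitting of the momentum variance into a phase part and a Fisher information part underlies Hall's exact uncertainty relation~\cite{hall}. The passage to fluid variables is Madelung's~\cite{madelung}, stationarity of the action goes back to~\cite{gm}, and its saddle structure to Pavon~\cite{pavon95}. Our contribution is to reduce the bridge problem to these facts. We prove each of them in the form we need, using only Plancherel's theorem and calculus. Specifically:
\begin{itemize}
\item In Section~\ref{s:setup}, we state the problem and a moment identity valid for an arbitrary initial phase.
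\item In Section~\ref{s:theorem}, we obtain the closed-form solution by substituting one quadratic phase into that identity.
\item In the same section, we show that the theorem of~\cite{bcb} is false as printed, in one exponent and in the word ``minimizes''. Our statement is the one that the derivation in~\cite{bcb} yields once an arithmetic slip in its last step is removed.
\end{itemize}

\section{From the Quantum Schr\"odinger Bridge to Free Evolution}
\label{s:setup}

This section fixes notation and states three short propositions, which are proved in Appendix~\ref{app:setup}. Throughout, $\pi_j=\cN(\mu_j,\Sigma_j)$, $j=0,1$, are Gaussian densities on $\R^n$ with $\Sigma_j\succ0$, and $\beta>0$ is constant. We consider diffusions
\begin{align}
\label{eq:sde}
\dd x(t)=b_+(x(t),t)\,\dd t+\sqrt{2\beta}\,\dd W(t)~,\qquad x(0)\sim\pi_0~,\quad x(1)\sim\pi_1~.
\end{align}
Let $p_t$ be the density of $x(t)$, and set $u=\beta\nabla\log p$ and $v=b_+-u$. In these variables the Fokker--Planck equation is the continuity equation
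\begin{align}
\label{eq:cont}
\partial_tp+\nabla\cdot(pv)=0~.
\end{align}

\subsection{The Guerra--Morato Action and its Stationary Points}

Call a smooth pair $(p,v)$ on $\R^n\times[0,1]$ \emph{admissible} if the $p_t$ are positive probability densities with $p_0=\pi_0$ and $p_1=\pi_1$, equation~\eqref{eq:cont} holds, and $|x|^2+|u|^2+|v|^2+|\nabla\cdot b_+|$ is integrable against $p\,\dd x\,\dd t$. Its action is\footnote{The factor $\beta$ in front of the divergence is missing from Definition~1 of~\cite{bcb}, but present in Table~1 and Appendix~A there. That paper sometimes writes $\beta(t)$, but its Gaussian formula and the integration leading to it take $\beta$ constant.}
\begin{align}
\label{eq:action}
\cL(p,v)=\iint\Bigl[\tfrac12|b_+|^2+\beta\,\nabla\cdot b_+\Bigr]p\,\dd x\,\dd t~.
\end{align}

\begin{definition}
\label{def:qsbp}
An admissible pair solves the QSBP if $v=\nabla S$ for a smooth function $S$ satisfying the quantum Hamilton--Jacobi equation
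\begin{align}
\label{eq:hj}
\partial_tS+\tfrac12|\nabla S|^2=-Q~,\qquad Q=-2\beta^2\frac{\Delta\sqrt p}{\sqrt p}=-\beta\,\nabla\cdot u-\tfrac12|u|^2~.
\end{align}
\end{definition}

These are the conditions that the proof in~\cite{bcb} works with. The next identity ties them to the action. By ``quadratic'' we always mean a polynomial of degree at most two.

\begin{proposition}
\label{prop:action}
Let $(p,v)$ solve the QSBP with $S$ quadratic in $x$. Then every admissible pair $(\tilde p,\tilde v)$ satisfies
\begin{align}
\label{eq:square}
\cL(\tilde p,\tilde v)-\cL(p,v)=\frac12\iint\Bigl[|\tilde v-v|^2-|\tilde u-u|^2\Bigr]\tilde p\,\dd x\,\dd t~.
\end{align}
\end{proposition}

The right-hand side is $O(\varepsilon^2)$ along any smooth admissible variation of size $\varepsilon$ that has compact support, or that stays among Gaussians with affine velocities. Thus $(p,v)$ is a \emph{stationary point} of $\cL$.

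\subsection{The Schr\"odinger Equation and the Moments of a Free Wavefunction}

\begin{proposition}[Madelung]
\label{prop:madelung}
Let $p>0$ and $S$ be smooth and real. Then $\psi=\sqrt p\,e^{iS/2\beta}$ satisfies $i\partial_t\psi=-\beta\Delta\psi$ if and only if \eqref{eq:cont} and \eqref{eq:hj} hold with $v=\nabla S$.
\end{proposition}

The Schr\"odinger equation is solved by $\psi_t=U_t\psi_0$, where $U_t$ multiplies the Fourier transform by $e^{-i\beta t|k|^2}$. By Plancherel's theorem, $U_t$ is unitary on $L^2(\R^n)$. Since $|\psi_0|^2=\pi_0$ is prescribed, the only unknown is the initial phase.

\begin{proposition}
\label{prop:moments}
Let $\psi_0=\sqrt{\pi_0}\,e^{iS_0/2\beta}$, where $S_0$ is smooth and real with $\nabla S_0\in L^2(\pi_0)$. Let $X\sim\pi_0$ and $Y_t=X+t\nabla S_0(X)$. Then $|U_t\psi_0|^2$ is a probability density with
\begin{align}
\label{eq:moments}
\boxed{\ \text{mean}\quad\E Y_t~,\qquad\text{covariance}\quad\Cov(Y_t)+t^2\beta^2\Sigma_0^{-1}~.\ }
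\end{align}
\end{proposition}

Here $Y_t$ is a classical particle moving along a straight line. The quantum correction $t^2\beta^2\Sigma_0^{-1}$ does not depend on the phase, and this is what makes the two-point problem easy.

\section{Closed-form Solution for Multivariate Gaussian Marginals}
\label{s:theorem}

By~\eqref{eq:moments}, to arrive at covariance $\Sigma_1$ we should aim the classical particles at covariance $\Sigma_1-\beta^2\Sigma_0^{-1}$. The optimal transport map between Gaussians~\cite{dl} does this, and it is a gradient, as required. This leads to the following theorem, where $\lambda_{\min}$ is the least eigenvalue of $\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}$.

\begin{theorem}[{\cite[Theorem 4]{bcb}}, corrected]
\label{thm:main}
Assume $\beta^2\le\lambda_{\min}$, and set $G=\bigl(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}-\beta^2I\bigr)^{1/2}$. Let $p_t=\cN(\mu(t),\Sigma(t))$, where
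\begin{align}
\label{eq:solution}
\mu(t)&=(1-t)\mu_0+t\mu_1~,\nonumber\\
\Sigma(t)&=\Sigma_0^{-1/2}\bigl[(1-t)\Sigma_0+tG\bigr]^2\Sigma_0^{-1/2}+t^2\beta^2\Sigma_0^{-1}~.
\end{align}
Then there is a function $S$, quadratic in $x$, such that $(p,\nabla S)$ solves the QSBP between $\pi_0$ and $\pi_1$. This pair is a stationary point of $\cL$, and $p_t$ is the time-$t$ marginal of the diffusion~\eqref{eq:sde} with $b_+=\nabla S+\beta\nabla\log p$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}, and Table~\ref{table:compare} compares it with the original one. As $\beta\to0$, formula~\eqref{eq:solution} becomes the displacement interpolation of optimal transport~\cite{mccann}.

\begin{table}[t]
\centering
\small
\caption{Steps needed to reach~\eqref{eq:solution}.}
\label{table:compare}
\vskip 0.1in
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Proof in~\cite{bcb}} & \textbf{This proof}\\
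\midrule
Continuity equation & Affine ansatz with a skew-symmetric unknown & Holds by construction\\
Hamilton--Jacobi equation & Complex matrix Riccati equation & Holds by construction\\
Covariance & Second complex matrix ODE & One $L^2$ norm\\
Boundary condition & Complex quadratic matrix equation & Definition of $G$\\
Final formula & Cancellation of imaginary parts & Real from the start\\
\bottomrule
\end{tabular}
\end{table}

The rest of this section shows that the statement is sharp, and is not needed for its proof. The arguments, together with an explicit formula for the drift, are in Appendix~\ref{app:sharp}. Since Proposition~\ref{prop:moments} involves no ansatz, it also gives a converse.

\begin{proposition}
\label{prop:converse}
If the QSBP has a solution, Gaussian or not, then its moments are given by~\eqref{eq:moments}, and $\beta^2\le\lambda_{\min}$. The densities of the solutions with quadratic initial phase are exactly the Gaussians~\eqref{eq:solution}, with $G$ any real symmetric square root of $\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}-\beta^2I$.
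\end{proposition}

\paragraph{The exponent of $t$.}
In~\cite{bcb}, the last term of~\eqref{eq:solution} is printed as $t\beta^2\Sigma_0^{-1}$. The slip occurs in the final expansion of Appendix~B there, where $-t^2+2t^2$ is recorded as $t$. Both versions meet the boundary conditions, but the printed one is not a solution. Take $n=1$, $\beta=1$ and $\pi_0=\pi_1=\cN(0,1)$. For any solution, \eqref{eq:moments} at $t=1$ forces $Y_1=0$, hence $Y_t=(1-t)X$. The variance is therefore $(1-t)^2+t^2$, whereas the printed formula gives $(1-t)^2+t$.

\paragraph{Stationarity and minimality.}
Definition~1 of~\cite{bcb} speaks of minimizing $\cL$, although the proof there addresses only \eqref{eq:cont} and \eqref{eq:hj}. By~\eqref{eq:square}, the bridge does minimize $\cL$ among admissible pairs with the same densities $p_t$. Once the densities may vary, it does not.

\begin{proposition}
\label{prop:nomin}
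In the setting of Theorem~\ref{thm:main}, $\inf\cL=-\infty$, even over admissible pairs with Gaussian densities. Moreover, arbitrarily small compactly supported variations of the bridge lower the action.
\end{proposition}

Theorem~1 of the preprint~\cite{morato} asserts minimality of nodeless free solutions among pairs whose velocities obey a growth condition. If that condition is meant to allow affine velocities, Proposition~\ref{prop:nomin} is a counterexample to it.

\section{Discussion and Conclusions}

The closed form of the Gaussian quantum bridge follows from one moment identity. Its marginals are those of an optimal transport from $\pi_0$ to the narrower target $\cN(\mu_1,\Sigma_1-\beta^2\Sigma_0^{-1})$, blurred by an independent random velocity of covariance $\beta^2\Sigma_0^{-1}$. This accounts for the shift by $\beta^2I$ under the square root, for the factor $t^2$, and for the bound on $\beta$, which is the uncertainty relation between the positions at times $0$ and $1$. The method relies on Gaussians being determined by two moments, so for other targets it gives only a necessary condition.

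\appendix

\section{Proofs of the Propositions of Section~\ref{s:setup}}
\label{app:setup}

\begin{proof}[Proof of Proposition~\ref{prop:action}]
Integration by parts against $\tilde p$ replaces $\beta\,\nabla\cdot w$ by $-\tilde u\cdot w$. With $w=\tilde b_+=\tilde v+\tilde u$, this gives $\cL(\tilde p,\tilde v)=\frac12\iint(|\tilde v|^2-|\tilde u|^2)\,\tilde p$. Now let $C=\int S(\cdot,1)\pi_1-\int S(\cdot,0)\pi_0$. Using \eqref{eq:cont} for $(\tilde p,\tilde v)$, then \eqref{eq:hj} and the same rule with $w=u$, we get
\begin{align*}
C=\iint(\partial_tS+\tilde v\cdot v)\,\tilde p=\iint\Bigl[\tilde v\cdot v-\tfrac12|v|^2-\tilde u\cdot u+\tfrac12|u|^2\Bigr]\tilde p~.
\end{align*}
Hence $\cL(\tilde p,\tilde v)-C$ is the right-hand side of~\eqref{eq:square}, and the choice $(\tilde p,\tilde v)=(p,v)$ shows that $C=\cL(p,v)$. A cutoff $\chi(x/R)$ with $R\to\infty$ justifies the integrations by parts, since the fluxes $\tilde p\tilde b_+$, $\tilde pu$ and $S\tilde p\tilde v$ are integrable after division by $1+|x|$.
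\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:madelung}]
Write $\psi=e^{i\Phi/2\beta}$ with $\Phi=S-i\beta\log p$, so that $\nabla\Phi=v-iu$. After division by $-\psi/2\beta$, the Schr\"odinger equation reads
\begin{align*}
\partial_t\Phi+\tfrac12(v-iu)\cdot(v-iu)=i\beta\,\nabla\cdot(v-iu)~.
\end{align*}
The real part is~\eqref{eq:hj}. The imaginary part, multiplied by $-p/\beta$, is~\eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The Fourier transform turns $x$ into $i\nabla_k$ and $\nabla$ into $ik$. The product rule therefore gives, on tempered distributions,
\begin{align}
\label{eq:heisenberg}
x\,U_t=U_t\,(x-2i\beta t\nabla)~.
\end{align}
For our $\psi_0$ this says
\begin{align}
\label{eq:position}
x\,U_t\psi_0=U_t\Bigl[\bigl(x+t\nabla S_0+it\beta\,\Sigma_0^{-1}(x-\mu_0)\bigr)\psi_0\Bigr]~,
\end{align}
and the bracket lies in $L^2$. Take the scalar product with $a\in\R^n$, add $c\,U_t\psi_0$ with $c\in\R$, and take squared $L^2$ norms. Since $U_t$ is unitary and $|\psi_0|^2=\pi_0$,
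\begin{align*}
\int(a\cdot x+c)^2\,|U_t\psi_0|^2\,\dd x=\E(a\cdot Y_t+c)^2+t^2\beta^2\,a^\top\Sigma_0^{-1}a~.
\end{align*}
The coefficients of $c^2$, $c$ and $1$ give the mass, the mean and the second moments.
\end{proof}

\section{Proof of the Main Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T=\Sigma_0^{-1/2}G\,\Sigma_0^{-1/2}$, a symmetric matrix, and set
\begin{align*}
S_0(x)=(\mu_1-\mu_0)\cdot x+\tfrac12(x-\mu_0)^\top(T-I)(x-\mu_0)~,\qquad\psi_t=U_t\bigl(\sqrt{\pi_0}\,e^{iS_0/2\beta}\bigr)~.
\end{align*}

\paragraph{The moments.}
For this phase,
\begin{align*}
Y_t=\mu(t)+\Sigma_0^{-1/2}\bigl[(1-t)\Sigma_0+tG\bigr]Z~,\qquad Z=\Sigma_0^{-1/2}(X-\mu_0)\sim\cN(0,I)~.
\end{align*}
By Proposition~\ref{prop:moments}, $|\psi_t|^2$ has the mean and covariance~\eqref{eq:solution}. At $t=1$ these are $\mu_1$ and $\Sigma_0^{-1/2}(G^2+\beta^2I)\Sigma_0^{-1/2}=\Sigma_1$.

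\paragraph{The Gaussian form.}
Consider the square-integrable functions $e^q$, with $q$ a complex quadratic. This class contains $\psi_0$. It is preserved by the Fourier transform and its inverse,\footnote{For completeness, let $f=\exp(-\frac12x^\top Bx+c\cdot x+d)\in L^2$ with $B$ symmetric. Then $\operatorname{Re}B\succ0$, so $B$ is invertible. Transforming $\nabla f=(c-Bx)f$ gives $\nabla\hat f=-B^{-1}(k+ic)\hat f$. Hence $\hat f$ is a constant times the exponential of a quadratic, and it is a nonzero element of $L^2$ by Plancherel's theorem.} and by multiplication by $e^{-i\beta t|k|^2}$, so it contains $\psi_t$. Hence $|\psi_t|^2$ is a Gaussian density, and by the first step it equals $p_t$.

\paragraph{The bridge.}
The function $\psi$ is smooth on $\R^n\times[0,1]$, because $\psi_0$ is a Schwartz function, and it has no zeros. Thus $\psi=\sqrt p\,e^{iS/2\beta}$ with $S$ smooth, and $S$ is quadratic in $x$ by the second step. Proposition~\ref{prop:madelung} gives \eqref{eq:cont} and \eqref{eq:hj}. Since $u$ and $v=\nabla S$ are affine in $x$, the pair $(p,v)$ is admissible. It therefore solves the QSBP, and it is stationary by Proposition~\ref{prop:action}.

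Finally, $b_+$ is affine, so the diffusion~\eqref{eq:sde} started from $\pi_0$ has Gaussian marginals. They solve the same Fokker--Planck equation as $p$. For an affine drift that equation determines the first two moments from their initial values, so the marginals are the $p_t$.
\end{proof}

\section{Sharpness of the Statement and the Explicit Drift}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Given a solution, $\psi=\sqrt p\,e^{iS/2\beta}$ satisfies the Schr\"odinger equation by Proposition~\ref{prop:madelung}. The curve $t\mapsto\psi_t$ is pointwise continuous and has constant norm, so it is continuous in $L^2$. The distribution $e^{i\beta t|k|^2}\hat\psi_t$ has zero time derivative, whence $\psi_t=U_t\psi_0$. By~\eqref{eq:heisenberg},
\begin{align*}
2i\beta\nabla\psi_0=x\psi_0-U_{-1}(x\psi_1)\in L^2~,
\end{align*}
so $S_0=S(\cdot,0)$ satisfies the hypothesis of Proposition~\ref{prop:moments}. At $t=1$ we obtain $\Sigma_1-\beta^2\Sigma_0^{-1}=\Cov(Y_1)\succeq0$, that is, $\beta^2\le\lambda_{\min}$.

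If $S_0$ is quadratic, then $Y_1=\mu_1+T(X-\mu_0)$ with $T$ symmetric and $T\Sigma_0T=\Sigma_1-\beta^2\Sigma_0^{-1}$. Equivalently, $G=\Sigma_0^{1/2}T\Sigma_0^{1/2}$ is a symmetric square root of $\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}-\beta^2I$. Appendix~\ref{app:main} never uses the sign of $G$, so it applies to every such root.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nomin}]
Write the velocity of the bridge as $v=\dot\mu+A(t)(x-\mu(t))$, with $A$ symmetric. Fix a smooth $\eta:[0,1]\to[0,1]$ that vanishes at both endpoints and equals $1$ on $[\frac13,\frac23]$. For $0<\varepsilon<1$ let $r=1-(1-\varepsilon)\eta$. Rescaling $x-\mu(t)$ by $r(t)$ gives the admissible pair $\tilde p_t=\cN(\mu,r^2\Sigma)$, $\tilde v=v+(\dot r/r)(x-\mu)$, for which
\begin{align*}
2\cL(\tilde p,\tilde v)=\int_0^1\Bigl[|\dot\mu|^2+\Tr\bigl((rA+\dot rI)^2\,\Sigma\bigr)-\frac{\beta^2}{r^2}\Tr\Sigma^{-1}\Bigr]\dd t~.
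\end{align*}
As $\varepsilon\to0$, the first two terms stay bounded and the integral of the last tends to $-\infty$.

For the second claim, take $0\ne\chi\in C_c^\infty(\R^n\times(0,1))$ and $g=N^{-2}\chi\sin(Nx_1)$. Define $\tilde p=p+\varepsilon\,\partial_1g$ and $\tilde p\tilde v=pv-\varepsilon\,\partial_tg\,e_1$. This pair is admissible for small $\varepsilon$ and agrees with $(p,v)$ outside the support of $\chi$. On that support,
\begin{align*}
\tilde v-v=O(\varepsilon/N)~,\qquad\tilde u-u=-\varepsilon\beta\,p^{-1}\chi\sin(Nx_1)\,e_1+O(\varepsilon/N)~.
\end{align*}
For a large fixed $N$, the right-hand side of~\eqref{eq:square} is therefore negative for all small $\varepsilon>0$.
\end{proof}

\paragraph{The drift.}
In the notation of Appendix~\ref{app:main}, let $M=T-I+i\beta\Sigma_0^{-1}$ and $\phi_t=U_t[(x-\mu_0)\psi_0]$. Equation~\eqref{eq:position} and the fact that $U_t$ commutes with $\nabla$ give
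\begin{align*}
(x-\mu(t))\,\psi_t=(I+tM)\,\phi_t~,\qquad(-2i\beta\nabla-\dot\mu)\,\psi_t=M\phi_t~.
\end{align*}
As $\psi_t$ has no zeros, the first identity shows that $I+tM$ is surjective, hence invertible. Eliminating $\phi_t$ and using $-2i\beta\nabla\psi=(v-iu)\psi$, we find
\begin{align*}
v-iu=\mu_1-\mu_0+M(I+tM)^{-1}\bigl(x-\mu(t)\bigr)~.
\end{align*}
The drift $b_+=v+u$ is the real part minus the imaginary part of this expression.

\end{document}
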